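\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\cR{\mathcal{R}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\im{\operatorname{Im}}

\begin{document}
\centerline{Statistics}
\begin{center}
{\Large Rates of convergence for the deconvolution\\[2pt] of densities with a meromorphic score}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study deconvolution with a known supersmooth noise when the score $g'/g$ of the unknown density is a ratio $P/Q$ of entire functions. Suppose first that $P$ and $Q$ are supersmooth uniformly along the line and that $Q$ is bounded below there. We determine the exponent of the integrated minimax risk, with its exact leading constant. For Gaussian noise this gives the rate $n^{-1+o(1)}$ on infinite-dimensional classes that contain Cauchy, Student and logistic densities, and on which no linear estimator has a polynomial rate. Suppose next only that $P$ and $Q$ have order $\rho$ and finite type, which allows jumps and compact supports. For Gaussian noise, the minimax squared error at a point where $Q\neq0$ is then polynomially small if and only if $\rho\le2$, and it equals $n^{-2/(2+\rho)+o(1)}$ for $\rho<2$. The lower bounds require classes of large enough radius, and conditions on the noise that Gaussian and symmetric stable laws satisfy.

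\medskip
\noindent{\bf R\'esum\'e. Vitesses de d\'econvolution pour les densit\'es \`a score m\'eromorphe.}
Le bruit \'etant connu et superr\'egulier, nous \'etudions le risque minimax lorsque $g'/g$ est un quotient de fonctions enti\`eres dont la croissance est contr\^ol\'ee. Pour un bruit gaussien et une croissance assez lente, les vitesses sont polynomiales, ce qu'aucun estimateur lin\'eaire ne permet sur des classes de rayon assez grand.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}

On cherche la densit\'e $g$ de $X$ \`a partir de $n$ copies ind\'ependantes de $X+\varepsilon$, o\`u la fonction caract\'eristique du bruit d\'ecro\^it comme $e^{-b|t|^s}$. Les vitesses polynomiales classiques demandent \`a celle de $X$ une d\'ecroissance comparable. Nous faisons plut\^ot porter l'hypoth\`ese sur les coefficients d'une \'equation $Qg'=Pg$.

Si $P$ et $Q$ sont uniform\'ement superr\'eguliers d'indice $r>1$ et si $Q\ge1$, le th\'eor\`eme~\ref{global} retrouve pour le risque int\'egr\'e les trois r\'egimes $r<s$, $r=s$ et $r>s$ d\'ecrits par Lacour~\cite{lacour}. Si $P$ et $Q$ sont seulement d'ordre $\rho$ et de type fini, avec $Q(0)=1$, le th\'eor\`eme~\ref{local} montre que $g(0)$ s'estime \`a vitesse polynomiale exactement lorsque $\rho(1-1/s)_+\le1$. Les minorations supposent le rayon de la classe assez grand et font des hypoth\`eses suppl\'ementaires sur le bruit. Les majorations reposent sur deux in\'egalit\'es d'extrapolation : la diff\'erence de deux densit\'es de la classe est contr\^ol\'ee par ses basses fr\'equences.

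\section{Introduction}

The data are
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $2n$ variables on the right are independent. The $X_i$ have the density $g$ that we want to recover, and the $\varepsilon_i$ have a known density $f_\varepsilon$. We write $u^*(t)=\int e^{itx}u(x)\,dx$, and $\|\cdot\|$ is the norm of $L^2(\R)$. Assumption N1 below is in force throughout. Assumption N2, a weak form of Assumption (ND) of \cite{bt}, serves only for lower bounds.
\begin{description}
\item[N1.] For some $s,b,k_0,k_1>0$ and $\gamma\in\R$, we have $k_0\le |f_\varepsilon^*(t)|(1+t^2)^{\gamma/2}e^{b|t|^s}\le k_1$ on $\R$.
\item[N2.] For large $|t|$, $f_\varepsilon^*$ is $C^1$ and $|(f_\varepsilon^*)'(t)|\le |t|^{\gamma'}e^{-b|t|^s}$ for some $\gamma'\in\R$.
\end{description}

A \emph{Pearson pair} for $g$ is a pair $(P,Q)$ of entire functions, real on $\R$, such that $g$ is $C^1$ and
$$Qg'=Pg\qquad\text{on }\{x\in\R:Q(x)\ne0\}.$$
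Pearson's system \cite{pearson} is the case $\deg P\le1$, $\deg Q\le2$. We use two nonparametric versions of it.

For $r>1$ and $a>0$, put $\omega(y)=\frac12\sup_{t\ge0}(ty-at^r)$, which is a multiple of $y^{r/(r-1)}$. Let $\cK_{r,a}(L)$ be the convex set of pairs of entire functions, real on $\R$, such that
$$Q\ge1\ \text{ on }\R,\qquad |P(z)|+|Q(z)|\le Le^{\omega(|\im z|)}\ \text{ on }\mathbb C.$$
This growth corresponds to a Fourier decay $\exp(-2^{r-1}a|t|^r)$ for $P$ and $Q$. For the integrated risk (MISE) we consider
$$\cR_{r,a}(L)=\{\text{densities with a Pearson pair in }\cK_{r,a}(L)\}.$$
For the squared error at the origin (MSE) we consider, for $\rho>0$, the much wider class
$$\cP_\rho(L)=\{\text{densities with a Pearson pair such that }Q(0)=1,\ |P(z)|+|Q(z)|\le e^{L(1+|z|)^\rho}\}.$$
Densities in $\cR_{r,a}(L)$ have a bounded score. Those in $\cP_\rho(L)$ may jump or blow up at the real zeros of $Q$, whose positions are unknown.

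Here are some examples, in which $L$ depends on the example. The function
\begin{equation}\label{F}
F(z)=\frac{\cosh 1-\cos z}{1+z^2}
\end{equation}
is entire of exponential type $1$, and $F(x)\asymp(1+x^2)^{-1}$ on $\R$. If the score is rational and bounded on $\R$, multiplying its numerator and denominator by a power of $F$ shows that $g\in\cR_{r,a}(L)$ for all $r$ and $a$. This covers the Cauchy and Student laws and finite mixtures of Cauchy laws. It also covers their tilts by $e^v$, for any bounded real $v$ of exponential type.

The logistic density belongs to these classes too. For $1<\rho'<r/(r-1)$ there is an entire $w\not\equiv0$, nonnegative on $\R$, with $|w(x+iy)|\le C\exp(-c|x|^{\rho'}+C|y|^{\rho'})$ \cite[Ch.~IV]{gs}. It suffices to multiply $(-\sinh(z/2),\cosh(z/2))$ by a multiple of the convolution $w\star e^{-|\cdot|/2}$.

When $0$ is interior to the support, the normal, gamma, beta, uniform and Pareto densities belong to $\cP_\rho(L)$ for every $\rho>0$. The Gumbel density and the normal location mixtures with compactly supported mixing law belong to $\cP_1(L)$.

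With supersmooth noise, the minimax rates on H\"older classes are logarithmic \cite{ch,fan}. Faster rates under the condition $\int|g^*(t)|^2(1+t^2)^\delta e^{2a|t|^r}dt\le L$ were obtained in \cite{pv,bt,crt}, and Lacour \cite{lacour} made them explicit for all $r$ and $s$. They are polynomial only when $r\ge s$. For Gaussian noise this includes normal location mixtures (see also \cite{ks}). It excludes the Cauchy, Student, logistic and Gumbel laws, which have $r=1$ and receive the rate $\exp(-c\sqrt{\ln n})$. Methods that model $\ln g$ were studied in \cite{kc,efron}, and Wager \cite{wager} proved a local near-minimax property for them around a Gaussian carrier. In finite dimension, solutions of differential equations with polynomial coefficients can be recovered from their moments \cite{pearson,batenkov}.

We show here that rates of Lacour's form need no fast decay of $g^*$. They are the minimax rates on $\cR_{r,a}(L)$, up to a lower-order term in the exponent. We also find the exact threshold for polynomial rates on $\cP_\rho(L)$, and the exact exponent below it for noises such as the Gaussian. For $s>1$, the polynomial rates are out of reach of linear estimators. Section~\ref{results} states the conditions needed for each lower bound.

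\section{Estimators and preliminary results}

The letters $C,c$ denote positive constants that may change from line to line. They never depend on $n$ or on the density chosen in a class. Statements involving $n$ hold for $n$ large. The operator $\Pi_S$ is defined by $(\Pi_Su)^*=u^*\1_{[-S,S]}$, and $\hat\varphi(t)=n^{-1}\sum_ie^{itY_i}$.

\subsection{Estimators}

Let $\bar T=(\ln n/b)^{1/s}$, and let $\cC_n$ be the set of densities $\tilde g$ such that
$$\int_{-\bar T}^{\bar T}|\hat\varphi-\tilde g^*f_\varepsilon^*|^2<\bar T(\ln n)^2/n.$$
At $\tilde g=g$, the square root of the integral has mean at most $(2\bar T/n)^{1/2}$. Changing one observation changes it by at most $2(2\bar T)^{1/2}/n$. The bounded differences inequality therefore gives
\begin{equation}\label{cover}
\mathbb P(g\notin\cC_n)\le e^{-(\ln n)^2/16}.
\end{equation}
By N1, if $g,\tilde g\in\cC_n$ and $S\le\bar T$, then
\begin{equation}\label{low}
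\|\Pi_S(g-\tilde g)\|\le(\ln n)^Ce^{bS^s}n^{-1/2}.
\end{equation}

Given classes $\cF_1\subset\cF_2\subset\cdots$, the \emph{selection estimator} $\hat g$ is an element of $\cF_l\cap\cC_n$ for the least $l$ such that this set is nonempty, in the spirit of \cite{donoho}. We put $\hat g=0$ if there is no such $l$. Since $\cC_n$ is open in $L^1$, we get a measurable choice by taking the first suitable term of a fixed dense sequence of $\cF_l$. By construction,
$$g\in\cF_l\cap\cC_n\ \Longrightarrow\ \hat g\in\cF_l\cap\cC_n.$$
The loss will always be bounded on the classes that we use. By \eqref{cover}, the event $\{g\notin\cC_n\}$ thus adds $o(1/n)$ to the risk, and we shall ignore it.

The \emph{convex estimator} $\check g$ starts from the usual sinc estimator $\bar g$, given by $\bar g^*=\1_{[-2S,2S]}\hat\varphi/f_\varepsilon^*$. It solves two convex problems:
\begin{align*}
(\hat P,\hat Q)&\ \text{ minimizes }\ \|\Pi_S(Q\bar g'-P\bar g)\|\ \text{ over }\cK_{r,a}(L),\\
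\check g&\ \text{ minimizes }\ \|\hat Qv'-\hat Pv\|+\|\Pi_S(v-\bar g)\|\ \text{ over }v\in H^1(\R).
\end{align*}
Both are solved to within $1/n$ over countable dense subsets, with $\cK_{r,a}(L)$ given the topology of locally uniform convergence. The first problem is related to Pearson's method of moments and to score matching \cite{hyv}.

The risks are controlled by two deterministic inequalities. In both, $(P,Q)$ and $(\tilde P,\tilde Q)$ are pairs of entire functions, real on $\R$, and
$$R=P\tilde Q-\tilde PQ.$$

\begin{proposition}\label{propG}
For each $K\ge1$ there is $C_K$ with the following property. Suppose that $Q,\tilde Q\ge1$ on $\R$, and that $|P|+|Q|$ and $|\tilde P|+|\tilde Q|$ are at most $K$ on $\{|\im z|\le1\}$. Suppose that $|R|\le e^B$ on $\{|\im z|\le y_1\}$, where $B\ge0$ and $y_1\ge2$. Let $(P,Q)$ be a Pearson pair for a density $g$, let $N\ge0$, and let
$$S\ge (N+B)/y_1+C_K\ln y_1.$$
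\begin{description}
\item[(a)] The function $u=\tilde Qg'-\tilde Pg$ satisfies $\|u\|\le e^{-N}+2\|\Pi_Su\|$.
\item[(b)] If $(\tilde P,\tilde Q)$ is a Pearson pair for a density $\tilde g$, then $\|g-\tilde g\|\le C_K\big(e^{-N}+S\|\Pi_S(g-\tilde g)\|\big)$.
\end{description}
\end{proposition}

\begin{proposition}\label{propL}
For each $K\ge1$ there is $C_K$ with the following property. Let $\ell\ge C_K$, $W\ge\ell$, $U\ge e^\ell W$, $A\ge\ln U$ and $N\ge0$. Let $(P,Q)$ and $(\tilde P,\tilde Q)$ be Pearson pairs for densities $g$ and $\tilde g$, with $Q(0)=\tilde Q(0)=1$. Suppose that $|P|+|Q|$ and $|\tilde P|+|\tilde Q|$ are at most $K$ on $\{|z|\le1\}$ and at most $e^A$ on $\{|z|\le4U\}$. If $|g(0)-\tilde g(0)|\ge e^{-N}$, then, with $S=C_K(N+A)/W$,
$$\|\Pi_S(g-\tilde g)\|\ge\exp\Big[-\Big(1+\frac{\ln W}{\ln U}\Big)N-C_K\Big(A+\frac N\ell\Big)\Big].$$
\end{proposition}

\subsection{Rates of convergence}

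Define $T_n=T_n(r,a)>0$ and $\psi_n$ by
\begin{equation}\label{equa}
2aT_n^r+2bT_n^s=\ln n,\qquad \psi_n=e^{-2aT_n^r}=e^{2bT_n^s}/n.
\end{equation}
Up to a power of $\ln n$, $\psi_n$ is the rate expanded in \cite[Theorem 3.1]{lacour}. It equals $n^{-a/(a+b)}$ if $r=s$. Otherwise
$$\ln\psi_n\sim-2a\Big(\frac{\ln n}{2b}\Big)^{r/s}\quad\text{if }r<s,\qquad\quad
\ln(n\psi_n)\sim2b\Big(\frac{\ln n}{2a}\Big)^{s/r}\quad\text{if }r>s.$$
In all three cases the leading term has order $T_n^{\min(r,s)}$. Table~\ref{tab} specializes the next section to Gaussian noise.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
\cline{2-4}
&$\rho>2$&$\rho=2$&$\rho<2$\\ \hline
MISE on $\cR_{r,a}(L)$&$e^{-(2a+o(1))(\frac{\ln n}{2b})^{r/2}}$&$n^{-\frac a{a+b}+o(1)}$&$n^{-1}e^{(2b+o(1))(\frac{\ln n}{2a})^{2/r}}$\\ \hline
MSE on $\cP_\rho(L)$&$e^{-\Theta((\ln n)^{r/2})}$&$n^{-\Theta(1)}$&$n^{-\frac2{2+\rho}+o(1)}$\\ \hline
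\end{tabular}
\caption{Minimax rates for Gaussian noise and large $L$, with $1/r+1/\rho=1$ wherever $r$ appears.}\label{tab}
\end{table}

\section{Results}\label{results}

\begin{theorem}\label{global}
Let $r>1$, $a>0$, $L\ge1$, and $\mathrm{MISE}_n=\inf_{\hat g}\sup_{g\in\cR_{r,a}(L)}\E\|\hat g-g\|^2$.
\begin{description}
\item[(i)] We have
$$\mathrm{MISE}_n\le\psi_n\exp\big(CT_n^{(\min(r,s)-1)_+}\ln\ln n\big).$$
If N2 holds and $L$ is large enough, then $\mathrm{MISE}_n\ge\psi_n(\ln n)^{-C}$.
\item[(ii)] One estimator, which does not depend on $(r,a,L)$, has maximal risk at most $\psi_n\exp\big(o(T_n^{\min(r,s)})\big)$ on every class $\cR_{r,a}(L)$.
\item[(iii)] Let $T$ solve $2aT^r+2b(3T)^s=\ln n$. The convex estimator with $S=3T/2$ has maximal risk at most $(\ln n)^Ce^{-2aT^r}$ on $\cR_{r,a}(L)$. This is $n^{-1+o(1)}$ when $r>s$.
\end{description}
\end{theorem}

The two bounds in (i) always have the same leading term in the exponent, constant included. When $s\le1$ they differ only by a power of $\ln n$, so the whole expansion of \cite{lacour} applies.

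\begin{theorem}\label{local}
Let $\rho,L>0$, $\sigma=(1-1/s)_+$, and $\mathrm{MSE}_n=\inf_{\hat g}\sup_{g\in\cP_\rho(L)}\E|\hat g(0)-g(0)|^2$.
\begin{description}
\item[(i)] If $\rho\sigma<1$, then
$$\mathrm{MSE}_n\le n^{-1/(1+\rho\sigma)+o(1)},$$
and an estimator that does not depend on $(\rho,L)$ attains this bound. For $L$ large enough, equality holds if $s\le1$, or if the noise is a scale mixture of centred normal laws (for instance Gaussian or symmetric stable).
\item[(ii)] If $\rho\sigma\ge1$, put $r=\rho/(\rho-1)\le s$. Then $\mathrm{MSE}_n\le\exp(-c(\ln n)^{r/s})$. If N2 holds and $L$ is large enough, then $\mathrm{MSE}_n\ge\exp(-C(\ln n)^{r/s})$.
\end{description}
In particular, under N2 and for large $L$, the rate is polynomial if and only if $\rho\sigma\le1$.
\end{theorem}

We do not determine the best constants in (ii). We also make no claim about the cost of computing the selection estimators.

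Call an estimator \emph{linear} if it has the form $n^{-1}\sum_iG_n(x,Y_i)$ for a nonrandom function $G_n$. Kernel and projection estimators with nonrandom tuning are linear.

\begin{theorem}\label{linear}
Assume N2 and $s>1$, and let $L$ be large enough. The maximal MISE of any linear estimator on $\cR_{r,a}(L)$, and its maximal MSE on $\cP_\rho(L)$, are at least $c\exp(-2(\ln n/b)^{1/s})$.
\end{theorem}

\section{Proof of Theorem \ref{global}}

\subsection{Proof of Proposition \ref{propG}}

In this subsection constants depend only on $K$. Put $\cL v=\tilde Qv'-\tilde Pv$ and $\|v\|_{H^1}=\|v\|+\|v'\|$. We begin with two elementary bounds.

First, $\|v'\|\le\|\cL v\|+K\|v\|$ and $\|v\|\le\|\Pi_Sv\|+\|v'\|/S$. Hence, for some $C_0=C_0(K)\ge1$,
\begin{equation}\label{coer}
\|v\|_{H^1}\le C_0(\|\Pi_Sv\|+\|\cL v\|)\qquad(v\in H^1,\ S\ge2K).
\end{equation}

Second, let $G$ be entire with $|G|\le M$ on $\{|\im z|\le y\}$, let $\xi\ge0$, and let $v\in L^2$ satisfy $\Pi_{S+\xi}v=0$. Then
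\begin{equation}\label{mult}
\|\Pi_S(Gv)\|\le2Me^{-\xi y}\|v\|.
\end{equation}
To see this, split $v=v_++v_-$ into positive and negative frequencies, and take $\phi=\Pi_S\phi\in L^2$. In $\int Gv_\pm\phi$, move the line of integration by $y$ into the half-plane where $v_\pm$ is holomorphic. On the new line the norms of $v_\pm$ and $\phi$ are at most $e^{-(S+\xi)y}\|v\|$ and $e^{Sy}\|\phi\|$, which gives \eqref{mult}.

\medskip\noindent\emph{Proof of (a).}
The density $g$ is positive and $|g'/g|\le K$, so $g\le K/2$ and $\|g\|_{H^1}\le C$. Let $y_0=1/(8K)$. Cauchy's estimate for $Q'$ gives $|Q|\ge1/2$ on $\{|\im z|\le2y_0\}$. Therefore $g$ and $u=gR/Q$ extend holomorphically to this strip, and
\begin{equation}\label{comp}
|u(x+iy)|\le Cg(x)|R(x+iy)|\quad(|y|\le2y_0),\qquad |gR|\le K|u|\ \text{ on }\R.
\end{equation}
We may assume that $\|u\|>e^{-N}$.

Put $\theta=y_0/y_1$. The Poisson inequality for bounded holomorphic functions on the strip $\{0\le\im z\le y_1\}$ (Hirschman's form of the three lines theorem) gives
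$$\ln|R(x+iy_0)|\le\int\ln|R(x+v)|\,p(v)\,dv+\theta B,\qquad
p(v)=\frac{\sin\pi\theta}{2y_1(\cosh(\pi v/y_1)-\cos\pi\theta)},$$
where $\int p=1-\theta$. Since $p(v)\le\pi\theta/(4y_1\sinh^2(\pi v/(2y_1)))$,
$$\int|v|p(v)\,dv\le1+\frac{2y_0}\pi\int_{\pi/(2y_1)}^\infty\frac{t\,dt}{\sinh^2t}\le C\ln y_1.$$
Now $\ln g(x)\le\ln g(x+v)+K|v|$. Integrate this against $p$, add it to the Poisson inequality, and use the concavity of the logarithm. We obtain
$$g(x)^2|R(x+iy_0)|^2\le y_1^C\,\big(e^Bg(x)\big)^{2\theta}\Big(\int|gR|^2(x+v)\frac{p(v)}{1-\theta}\,dv\Big)^{1-\theta}.$$
Integrate in $x$, and apply H\"older's inequality and \eqref{comp}. As $u$ is real on $\R$, this yields
$$\|u(\cdot\pm iy_0)\|\le y_1^Ce^{\theta B}\|u\|^{1-\theta}\le y_1^Ce^{y_0(N+B)/y_1}\|u\|.$$
By \eqref{comp}, the functions $u(\cdot+iy)$ with $|y|\le2y_0$ are bounded in $L^2$. So the Fourier transform of $u(\cdot\pm iy_0)$ is $e^{\pm ty_0}u^*(t)$, and
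$$\|u-\Pi_Su\|\le\sqrt2\,e^{-y_0S}y_1^Ce^{y_0(N+B)/y_1}\|u\|\le\|u\|/2$$
when $C_K$ is large. This proves (a).

\medskip\noindent\emph{Proof of (b).}
Let $h=g-\tilde g$, so that $u=\cL h$. Put $\xi=\ln(8KC_0)$. After enlarging $C_K$, we have $S\ge2K$ and (a) holds with $S-\xi$ in place of $S$. Write $h=\Pi_Sh+(h-\Pi_Sh)$ and use \eqref{mult} with $y=1$:
$$\|\Pi_{S-\xi}u\|\le K(1+S)\|\Pi_Sh\|+2Ke^{-\xi}\|h\|_{H^1}.$$
Together with \eqref{coer} and (a), this gives $\|h\|_{H^1}\le C(e^{-N}+S\|\Pi_Sh\|)+\frac12\|h\|_{H^1}$, and (b) follows. \qed

\subsection{Upper bounds}

By the definition of $\omega$, for all $T,y\ge0$,
\begin{equation}\label{leg}
Ty\le aT^r+2\omega(y),\qquad\text{with equality at }y=arT^{r-1}.
\end{equation}
For two pairs in $\cK_{r,a}(L)$ and large $T$, take
$$K=Le^{\omega(1)},\qquad N=aT^r,\qquad y_1=arT^{r-1},\qquad B=2\ln L+2\omega(y_1).$$
By \eqref{leg}, Proposition~\ref{propG} applies to every $S\ge T+C_1\ln T$, where $C_1=C_1(r,a,L)$.

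\medskip\noindent$\bullet$ \emph{Part (i).}
Use the selection estimator with the single class $\cR_{r,a}(L)$. By Proposition~\ref{propG}(b) and \eqref{low}, its risk is at most
$$Ce^{-2aT^r}+(\ln n)^Cn^{-1}\exp\big(2b(T+C_1\ln T)^s\big),$$
provided that $T+C_1\ln T\le\bar T$. Take $T=T_n$ if $r\ge s$, and $T=T_n-C_1\ln T_n$ if $r<s$. The bound follows from \eqref{equa}.

\medskip\noindent$\bullet$ \emph{Part (ii).}
Fix an integer $j\ge2$ and put $\Theta_j=[1+1/j,j]\times[1/j,j]$. Let $\cF_l$ be the union of the classes $\cR_{r,a}(j)$ with $(r,a)\in\Theta_j$ and $T_n(r,a)\le l/n$. One constant $K$ serves for all these classes, and the terms $o(1)$ below are uniform on $\Theta_j$.

Let $g\in\cR_{r,a}(j)\cap\cC_n$ with $(r,a)\in\Theta_j$, and put $T=T_n(r,a)$, $N_0=aT^r$ and $y_1=rN_0/T$. The selection estimator lies in $\cC_n$ and in some $\cR_{\hat r,\hat a}(j)$ with $(\hat r,\hat a)\in\Theta_j$ and $T_n(\hat r,\hat a)\le T+1/n$. By \eqref{equa},
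$$\lambda:=\hat aT^{\hat r}/N_0=(\hat a/a)T^{\hat r-r}\ge1-o(1).$$
The function $\hat\omega$ associated with $(\hat r,\hat a)$ satisfies
$$2\hat\omega(y_1)=N_0\sup_{v\ge0}(rv-\lambda v^{\hat r})\le N_0(r-1+o(1)).$$
Indeed, this is clear along any sequence with $\hat r-r\to0$. Along a sequence with $|\hat r-r|\ge c$, the lower bound on $\lambda$ forces $\lambda\to\infty$, and the supremum tends to $0$.

Since $2\omega(y_1)=(r-1)N_0$, we can take $B=N_0(r-1+o(1))$ in Proposition~\ref{propG}. With $N=(1-\kappa)N_0$, its condition reads $S\ge T(1-\kappa/r+o(1))$. If $r\ge s$, take $\kappa=0$ and $S=T(1+o(1))$. If $r<s$, take $S=T$ and let $\kappa\to0$ slowly. In both cases Proposition~\ref{propG}(b) and \eqref{low} bound the risk by $\psi_n\exp(o(T_n^{\min(r,s)}))$.

Choose integers $n_2<n_3<\cdots$ such that the $j$th estimator has risk at most $\psi_n\exp(T_n^{\min(r,s)}/j)$ on all these classes when $n\ge n_j$. Using it for $n_j\le n<n_{j+1}$ proves (ii).

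\medskip\noindent$\bullet$ \emph{Part (iii).}
Let $\Delta=\|\bar g-\Pi_{2S}g\|$ and $\Delta_1=S\Delta+e^{-aT^r}$. By N1 and the choice of $T$,
$$\E\Delta^2\le\frac1{2\pi n}\int_{-3T}^{3T}|f_\varepsilon^*|^{-2}\le T^Ce^{-2aT^r},\qquad\text{and}\qquad\Delta_1\ge1/n.$$
Apply \eqref{mult} to $g-\Pi_{2S}g$ and to its derivative, with $\xi=S$ and $y=y_1=arT^{r-1}$. Since $\omega(y_1)-Sy_1\le-aT^r$, every pair $(\tilde P,\tilde Q)\in\cK_{r,a}(L)$ satisfies
$$\|\Pi_S\cL(\bar g-g)\|\le C\Delta_1.$$
The true pair annihilates $g$, so the minimum of the first criterion is at most $C\Delta_1$. Let $\cL$ now be the operator associated with $(\hat P,\hat Q)$. Then $\|\Pi_S\cL g\|\le C\Delta_1$, and Proposition~\ref{propG}(a) gives $\|\cL g\|\le C\Delta_1$.

The second criterion is therefore at most $C\Delta_1$ at $v=g$, and hence at $v=\check g$. Applying \eqref{coer} to $\check g-g$ gives $\|\check g-g\|\le C\Delta_1$, which proves (iii).

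\subsection{Lower bound}\label{lb}

We use Le Cam's two-point bound \cite[Ch.~2]{tsy}. If two densities of a class give laws of $Y_1$ whose $\chi^2$ divergence is at most $1/n$, the minimax risk is at least a constant times their squared distance.

Suppose that $g\ge\kappa/(1+x^2)$, that $h=\tilde g-g$ has $\int(1+x^2)h^2<\infty$, and that $h^*=0$ on $(-S,S)$ with $S$ large. The inequality $1+(x-y)^2\le2(1+x^2)(1+y^2)$ gives $g\star f_\varepsilon\ge c\kappa/(1+x^2)$. By Plancherel's formula, N1 and N2,
\begin{equation}\label{chi}
\chi^2=\int\frac{(h\star f_\varepsilon)^2}{g\star f_\varepsilon}
\le\frac C\kappa\big(\|h^*f_\varepsilon^*\|^2+\|(h^*f_\varepsilon^*)'\|^2\big)
\le\frac{S^C}\kappa e^{-2bS^s}\int(1+x^2)h^2.
\end{equation}

Let $T=T_n$, $W=T^{r+s}$ and $\alpha=T^{-D}e^{-aT^r/2}$, where $D\ge1$ is a constant. Let $g_0$ be the density proportional to $F(x/W)$, with $F$ as in \eqref{F}. Its spectrum lies in $[-1/W,1/W]$. It has the Pearson pair
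$$Q_0(z)=\cosh1-\cos(z/W),\qquad P_0(z)=W^{-1}\big(\sin(z/W)-2(z/W)F(z/W)\big),$$
with $Q_0\ge1/2$ on $\R$ and $|P_0|+|Q_0|\le Ce^{y/W}$, where $y=|\im z|$. Put
$$u_1=1+2\alpha\cos\frac{Tx}2,\qquad
u_2=\frac{1-\alpha^2}{1-2\alpha\cos(Tx/2)+\alpha^2}=1+2\sum_{k\ge1}\alpha^k\cos\frac{kTx}2.$$
The functions $g_j=g_0u_j$ are densities, because $g_0^*(kT/2)=0$ for $k\ge1$.

We have $u_j'/u_j=P_j/Q_j$, where $P_j=-\alpha T\sin(Tx/2)$, $Q_1=u_1$, and $Q_2$ is the denominator of $u_2$. Thus $4(P_0Q_j+P_jQ_0,\,Q_0Q_j)$ is a Pearson pair for $g_j$, and its second entry is at least $1$ on $\R$. The sum of the moduli of its entries is at most
$$Ce^{y/W}+C\exp\big(\tfrac12(T+2/W)y-\tfrac12aT^r\big)\le Ce^{\omega(y)}.$$
Here we used \eqref{leg} at $2/W$ and at $T+2/W$, together with $(T+2/W)^r-T^r\to0$. So $g_1,g_2\in\cR_{r,a}(L)$ for large $L$.

The difference $h=g_2-g_1=2g_0\sum_{k\ge2}\alpha^k\cos(kTx/2)$ has no spectrum in $\{|t|<T-1/W\}$. The terms of the sum have disjoint spectra, and
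$$|h|\le4\alpha^2g_0,\qquad\|h\|^2\ge c\alpha^4/W,\qquad h(0)\ge c\alpha^2/W.$$
By \eqref{chi} with $\kappa=c/W$, we get $\chi^2\le T^C\alpha^4e^{-2bT^s}=T^{C-4D}/n$, where $C$ does not depend on $D$. Choose $D\ge C/4$. Both $\|h\|^2$ and $h(0)^2$ are at least $\psi_n(\ln n)^{-C}$. This proves the lower bound in (i), and the same bound for the MSE on $\cR_{r,a}(L)$. \qed

\section{Proof of Theorem \ref{local}}

For a holomorphic function $G$, let $M_G(v)$ be its maximum modulus and $n_G(v)$ its number of zeros on $\{|z|\le v\}$. We need a classical factorization.

\begin{lemma}\label{fact}
Let $G\not\equiv0$ be holomorphic near $\{|z|\le16v\}$, with $M_G(16v)\le e^BM_G(v)$. Let $\zeta_1,\dots,\zeta_d$ be its zeros in $\{|z|\le4v\}$, and put $q(z)=\prod_j((z-\zeta_j)/v)$. Then $d\le B$ and, with an absolute constant $C$,
$$e^{-CB}|q|\le|G|/M_G(v)\le e^{B}|q|\qquad\text{on }\{|z|\le v\}.$$
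\end{lemma}

\begin{proof}
We may assume that $v=1$ and $M_G(1)=|G(z_0)|=1$ with $|z_0|\le1$. Jensen's formula on the disc of centre $z_0$ and radius $15$ gives $d\ln3\le B$. By the maximum principle, $|G/q|\le e^B$. So $B-\ln|G/q|$ is harmonic and nonnegative on $\{|z|<4\}$. It is at most $B+d\ln5$ at $z_0$, and Harnack's inequality concludes.
\end{proof}

\subsection{Proof of Proposition \ref{propL}}

We test $h=g-\tilde g$ against a band-limited function that has almost the same sign. This is the idea behind the Sturm--Hurwitz theorem; see \cite{en,steiner} for extensions of that theorem.

Put $H=Q\tilde Q$, $\beta=\ln W/\ln U$ and $\cE=A+N/\ell\ge1$. Then $|R|,|H|\le e^{2A}$ on $\{|z|\le4U\}$. Let
$$\eta=e^{-N-\Lambda\cE},$$
where $\Lambda=\Lambda(K)\ge1$ is chosen in Step 3. Until then, constants depend on $K$ but not on $\Lambda$. We assume $\ell\ge\max(\Lambda,4)$.

\medskip\noindent\emph{Step 1: the mass of $h$ near the origin.}
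Let $c_0=1/(100K)$ and $I=[-c_0,c_0]$. By the Schwarz lemma, $|Q|,|\tilde Q|\ge1/2$ on $\{|z|\le25c_0\}$. Hence $g$ and $\tilde g$ extend holomorphically to this disc, and $|g|\asymp g(0)$ there. In particular $g(0)\le C$. By symmetry we may assume $g(0)>\tilde g(0)$. On the disc,
$$h'-(\tilde P/\tilde Q)h=gR/H.$$
Cauchy's estimate, and integration of this equation along radii, give respectively
$$g(0)M_R(c_0/2)\le CM_h(c_0),\qquad M_h(16c_0)\le C\big(|h(0)|+g(0)M_R(16c_0)\big).$$
Apply the three circles theorem to $R$ with radii $c_0/2$, $16c_0$ and $U$. With $\theta=\ln32/\ln(2U/c_0)\le4/\ell$, and since $M_h(c_0)\ge e^{-N}$,
$$g(0)M_R(16c_0)\le CM_h(c_0)^{1-\theta}e^{2A\theta}\le CM_h(c_0)e^{\theta(N+2A)}.$$
Thus $M_h(16c_0)\le e^{C\cE}M_h(c_0)$. By Lemma~\ref{fact}, $|h(x)|\ge e^{-N-C\cE}\prod_j|x-\zeta_j|$ on $I$, with at most $C\cE$ points $\zeta_j$, all in the unit disc.

For every $\zeta\in\mathbb C$, the mean of $\ln(|x-\zeta|/\max(1,|\zeta|))$ over $I$ is at least $-C$. The arithmetic mean of a function dominates its geometric mean. Therefore, for any real $x_1,\dots,x_k$,
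\begin{equation}\label{mass}
\int_I|hp|\ge e^{-N-C(\cE+k)},\qquad\text{where}\quad p(x)=\prod_{j=1}^k\frac{x-x_j}{\max(1,|x_j|)}.
\end{equation}

\medskip\noindent\emph{Step 2: an approximate sign for $h$.}
Let $v_0=\sup\{v\in[0,W]:M_R(v)\le\eta\}$, with $v_0=0$ if this set is empty. Then $|R|\le\eta$ on $(-v_0,v_0)$. If $v_0<W$, then $M_R(v_0)\ge\eta$.

Choose $\kappa=\pm1/W$ such that $|H'(0)+\kappa|\ge1/W$, and put $\Phi=H(H'+\kappa H)$. We have $|\Phi(0)|\ge e^{-A}$ and $M_\Phi(U)\le e^{5A}$. By Jensen's formula,
\begin{equation}\label{jphi}
\int_0^Un_\Phi(v)\frac{dv}v\le6A.
\end{equation}

Cut $(-W,W)$ at $\pm v_0$ and at the real zeros of $\Phi$. We define a sign $\varsigma(x)=\pm1$ on each resulting open interval $J$. As $H\neq0$ on $J$, each of $g$ and $\tilde g$ is either positive or identically zero there. If one of them is zero, take $\varsigma$ constant with $\varsigma h=|h|$. Otherwise $D=\ln(g/\tilde g)$ has the sign of $h$, and $D'=R/H$. There are then two cases.

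\smallskip
$\bullet$ If $J\subset\{|x|>v_0\}$, then $R\not\equiv0$, and we let $\varsigma$ be the sign of $h$. By Rolle's theorem, $D$ has at most one more zero than $R$ on any subinterval of $J$.

\smallskip
$\bullet$ If $J\subset(-v_0,v_0)$, note that $|H(x)|e^{\kappa x}$ is monotone on $J$, because $\Phi\ne0$ there. Let $x_J$ be the endpoint towards which it increases. For $y$ between $x\in J$ and $x_J$, we have $|H(y)|\ge e^{-2}|H(x)|$. So $D$ has a finite limit $D_J$ at $x_J$, and
$$|D(x)-D_J|\le15W\eta/|H(x)|.$$
Let $\varsigma$ be the sign of $D_J$ on all of $J$, with $\varsigma=1$ if $D_J=0$. Wherever $\varsigma h<0$, we have $|h|\le(g+\tilde g)|D|\le(g+\tilde g)|D-D_J|$.

\smallskip
It follows that, almost everywhere on $(-W,W)$,
\begin{equation}\label{sign}
\varsigma h\ge|h|-30W\eta\,\frac{g+\tilde g}{|H|}\,\1_{\{|x|<v_0\}}.
\end{equation}

Let $x_1,\dots,x_k$ be the points where $\varsigma$ changes sign, and let $\nu(v)=\#\{j:|x_j|\le v\}$. The interval $[-v,v]$ contains at most $n_\Phi(v)+2$ cuts and meets at most $n_\Phi(v)+3$ intervals $J$. Hence
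\begin{equation}\label{nu}
\nu(v)\le2n_\Phi(v)+5+n_R(v),
\end{equation}
and the last term can be dropped unless $v_0<\min(v,W)$.

If $v_0<W$, pick $z_0$ with $|z_0|\le v_0$ and $|R(z_0)|\ge\eta$. For $v\ge v_0$, the disc $\{|z|\le v\}$ lies in $\{|z-z_0|\le2v\}$. Jensen's formula centred at $z_0$ then gives $\int_{v_0}^Un_R(v)\,dv/v\le2A+\ln(1/\eta)$. With \eqref{jphi} and \eqref{nu}, we get in all cases
$$\int_1^U\nu(v)\frac{dv}v\le N+\Lambda\cE+CA.$$
The function $\nu$ is nondecreasing, and it equals $k$ on $[W,U]$. Since $\ln(U/W)\ge\ell\ge\Lambda$,
$$k\le C\cE,\qquad\int_1^W\nu(v)\frac{dv}v\le\beta\int_1^U\nu(v)\frac{dv}v\le\beta N+\Lambda\cE+CA.$$
Also $\int_1^{\max(1,v_0)}\nu(v)\,dv/v\le CA$, by \eqref{jphi} and by \eqref{nu} without its last term.

Let $p$ be the polynomial in \eqref{mass} built from these points. For $v\ge1$,
$$M_p(v)\le\prod_{j=1}^k\frac{2\max(v,|x_j|)}{\max(1,|x_j|)}=2^k\exp\int_1^v\nu(t)\frac{dt}t.$$
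Consequently,
\begin{equation}\label{pb}
M_p(v_0)\le e^{C\cE},\qquad M_p(W)\le e^{\beta N+(\Lambda+C)\cE}.
\end{equation}

\medskip\noindent\emph{Step 3: the test function.}
Apply Lemma~\ref{fact} to $H$ with $v=W$ and $B=2A$. It gives a real polynomial $q$ of degree at most $2A$ such that $e^{-CA}|H|\le|q|\le e^{CA}|H|$ on $\{|z|\le W\}$. Hence
\begin{equation}\label{qb}
q^2\ge e^{-CA}\ \text{ on }I,\qquad |q|^2\le e^{CA}\ \text{ and }\ |q|^2\le e^{CA}|H|\ \text{ on }\{|z|\le W\}.
\end{equation}
The polynomial $pq^2$ has degree $d\le C\cE$. On $\{|z|\le W\}$ it is bounded by $M=e^{\beta N+(\Lambda+C)\cE}$. Let $m$ be the least even integer with $m\ge\max(d+2,\ln(M/\eta))$, so that $m\le2N+(2\Lambda+C)\cE$. Put
$$\phi=\pm\,pq^2w,\qquad w(x)=\Big(\frac{\sin(ex/W)}{ex/W}\Big)^m,$$
with the sign chosen so that $\phi=\varsigma|\phi|$ almost everywhere on $(-W,W)$.

We have $0\le w\le1$ on $\R$. On $I$ we have $w\ge e^{-m/W^2}\ge e^{-m/\ell}\ge e^{-C\cE}$. For $|x|\ge W$, the maximum principle gives $|pq^2|(x)\le M(|x|/W)^d$, and so
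$$|\phi(x)|\le Me^{-m}(W/|x|)^{m-d}\le\eta(W/x)^2.$$
Combine these bounds with \eqref{mass}, \eqref{sign}, \eqref{pb}, \eqref{qb} and $\int(g+\tilde g)=2$. For some $C_2=C_2(K)$,
$$\int h\phi\ \ge\ \int_I|h\phi|-60W\eta\,e^{C\cE}-2\eta\ \ge\ e^{-N-C_2\cE}-e^{-N-\Lambda\cE+C_2\cE}.$$
Choose $\Lambda=2C_2+1$. Then $\int h\phi\ge\frac12e^{-N-C_2\cE}$ and $\|\phi\|\le e^{\beta N+C\cE}$.

The function $\phi$ is entire of exponential type at most $em/W\le C(N+A)/W$. By the Paley--Wiener theorem, $\phi=\Pi_S\phi$ when $C_K$ is large. Hence $\int h\phi\le\|\Pi_Sh\|\,\|\phi\|$, and the proposition follows. \qed

\subsection{Upper bounds}

Step 1 shows that $g(0)$ is bounded on $\cP_\rho(L)$. It therefore suffices to bound $|g(0)-\tilde g(0)|$ for $g,\tilde g\in\cP_\rho(L)\cap\cC_n$. We use Proposition~\ref{propL} with $K=e^{2^\rho L}$ and $A=L(1+4U)^\rho$.

\medskip\noindent$\bullet$ \emph{The case $\rho\sigma<1$.} Take
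$$U=\Big(\frac{\ln n}{\ln\ln n}\Big)^{1/\rho},\qquad W=(\ln n)^\sigma\ln\ln n,\qquad\ell=c\ln\ln n,\qquad N=\frac{1/2-\kappa}{1+\rho\sigma}\ln n,$$
where $c$ is small and $\kappa\in(0,1/2)$ is fixed. The conditions of the proposition hold. Moreover $A+N/\ell=o(\ln n)$ and $\ln W/\ln U\to\rho\sigma$. Since $(1-\sigma)s\le1$, we also have $S^s=o(\ln n)$.

If $|g(0)-\tilde g(0)|\ge e^{-N}$, the proposition gives $\|\Pi_S(g-\tilde g)\|\ge n^{-1/2+\kappa-o(1)}$, which contradicts \eqref{low}. As $\kappa$ is arbitrary, the bound in (i) follows. It holds for any selection estimator built on a fixed finite chain of such classes that includes $\cP_\rho(L)$.

To remove the dependence on $(\rho,L)$, let the $j$th estimator use the chain $\cF_l=\cP_{l/j}(j)$, with $1\le l\le j^2$ and $\sigma l<j$. There are integers $n_1<n_2<\cdots$ such that, for $n\ge n_j$, its risk on each $\cF_l$ is at most $n^{-1/(1+\sigma l/j)+1/j}$. Use it for $n_j\le n<n_{j+1}$. For large $j$, we have $\cP_\rho(L)\subset\cF_{\lceil\rho j\rceil}$, which gives the claim.

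\medskip\noindent$\bullet$ \emph{The case $\rho\sigma\ge1$.} Take
$$N=c_1(\ln n)^{r/s},\qquad U=N^{1/\rho},\qquad\ell=C_K,\qquad W=e^{-\ell}U.$$
Then $A\le CN$ and $S\le CN^{1/r}$, with $C$ independent of $c_1$. If $|g(0)-\tilde g(0)|\ge e^{-N}$, the proposition gives $\|\Pi_S(g-\tilde g)\|\ge e^{-CN}$. Since $r\le s$, a small $c_1$ makes both $CN$ and $bS^s$ at most $\frac18\ln n$. This contradicts \eqref{low}, so the risk is at most $e^{-2N}+o(1/n)$.

\subsection{Lower bounds}

For (ii), dividing a pair by $Q(0)\ge1$ shows that $\cR_{r,1}(L')\subset\cP_\rho(L)$ when $L$ is large in terms of $L'$ and $r$. Section~\ref{lb} then gives $\mathrm{MSE}_n\ge\psi_n(\ln n)^{-C}\ge\exp(-C(\ln n)^{r/s})$.

For (i), let $p_k$ be the Legendre polynomial of large even degree $k$. It satisfies $|p_k|\le1$ on $[-1,1]$ and $|p_k(0)|\ge1/(k+1)$. By Laplace's integral and Cauchy's estimate, $|p_k(z)|$ and $|p_k'(z)|$ are at most $4^k(1+|z|)^k$. Put
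$$\alpha=\tfrac12\,4^{-k}(e\rho/k)^{k/\rho},\qquad g_0=\tfrac12\1_{[-1,1]},\qquad g_1=g_0(1+\alpha p_k).$$
These densities have the Pearson pairs
$$(0,\,1-z^2)\qquad\text{and}\qquad\frac{1-z^2}{1+\alpha p_k(0)}\,(\alpha p_k',\,1+\alpha p_k).$$
Since $v^k\le(k/(e\rho))^{k/\rho}e^{v^\rho}$ for $v>0$, both lie in $\cP_\rho(L)$ for a large $L$ independent of $k$. We claim that the two laws of $Y_1$ satisfy
\begin{equation}\label{chi2}
\chi^2\le\alpha^2C^kk^{-2k\sigma}.
\end{equation}
Convolution decreases the divergence, so $\chi^2\le\alpha^2$ for any noise. This proves \eqref{chi2} when $s\le1$.

Now let $s>1$ and $f_\varepsilon=\E\phi_V$, where $\phi_v$ is the $\mathcal N(0,v)$ density and $V>0$ is random. For the noise $\phi_v$ we use the moment expansion of \cite{cl}. The moments $m_j$ of $h=g_1-g_0$ vanish for $j<k$, and $|m_j|\le\alpha$ for all $j$. Jensen's inequality gives $g_0\star\phi_v\ge e^{-1/(2v)}\phi_v$. Hence, for $v\ge1/k$,
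$$\chi_v^2\le e^{1/(2v)}\int\frac{(h\star\phi_v)^2}{\phi_v}
=e^{1/(2v)}\sum_{j\ge k}\frac{m_j^2}{v^jj!}
\le\frac{\alpha^2e^{3/(2v)}}{v^kk!}\le\alpha^2\Big(\frac{e^3}{vk}\Big)^k.$$
The final bound also holds for $v<1/k$, because $\chi_v^2\le\alpha^2$. By N1,
$$\E V^{-k}=\frac1{2^{k-1}(k-1)!}\int_0^\infty t^{2k-1}f_\varepsilon^*(t)\,dt\le C^kk^{2k/s-k}.$$
The divergence is jointly convex, so $\chi^2\le\E\chi_V^2$, and \eqref{chi2} follows.

Thus $\chi^2\le C^kk^{-2k(1/\rho+\sigma)}$. We can make this at most $1/n$ with an even $k$ such that $2(1/\rho+\sigma)k\ln k\sim\ln n$. Then
$$h(0)^2\ge\frac{\alpha^2}{4(k+1)^2}=n^{-1/(1+\rho\sigma)+o(1)},$$
and the two-point bound completes the proof. \qed

\section{Proof of Theorem \ref{linear}}

Let $\gamma_\mu$ be the standard Cauchy density translated by $\mu$. For large $L$, all the $\gamma_\mu$ lie in $\cR_{r,a}(L)$, which is translation invariant. They also lie in $\cP_\rho(L)$, with the pairs $(-2(z-\mu),\,1+(z-\mu)^2)/(1+\mu^2)$. We treat the MISE; for the MSE, replace the norm by the modulus at $0$.

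Let $\mathcal M<\infty$ be the maximal risk of a linear estimator over the $\gamma_\mu$. With $m_g=\E_gG_n(\cdot,Y_1)$, its risk at $g$ is
$$\|m_g-g\|^2+n^{-1}\big(\E_g\|G_n(\cdot,Y_1)\|^2-\|m_g\|^2\big).$$
At $g=\gamma_\mu$, we therefore have $\|m_g-g\|^2\le\mathcal M$ and $n^{-1}\E_g\|G_n(\cdot,Y_1)\|^2\le3\mathcal M+C/n$. Both quantities are convex in $g$. So the risk is at most $4\mathcal M+C/n$ at every mixture of the $\gamma_\mu$.

Let $g_0$ be the density proportional to $F$, and let $T=\bar T+1$. Take the two mixing densities $g_0$ and $g_0(1+\cos Tx)$. The first mixture is comparable to $(1+x^2)^{-1}$ and dominates the modulus of the difference $h$. Moreover
$$h^*(t)=\tfrac12e^{-|t|}\big(g_0^*(t-T)+g_0^*(t+T)\big).$$
Hence $\|h\|\ge ce^{-T}$ and $h(0)=e^{-T}g_0(i)$, where $g_0(i)>0$ because $F(i)=\frac12\sinh1$. By \eqref{chi} with $S=\bar T$, we have $\chi^2\le(\ln n)^Cn^{-2}$. The two-point bound gives $4\mathcal M+C/n\ge ce^{-2\bar T}$. Since $s>1$, the term $C/n$ is negligible. \qed

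\end{document}
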